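# Local Differentially Private Frequency Estimation based on Scanned Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

A server that estimates frequencies under local differential privacy (LDP) with $M$ counters suffers a privacy error $V$ and a collision error $T$. Here $T$ is the sum of the squared frequencies of the low-frequent items, divided by $M$. Existing bounds, including the bound for the learned sketch of Zhang, Lin and Yin, add these two errors. We give a one-round protocol whose mean squared error is $V+\sqrt{VT}+h^2$ up to logarithmic factors, where $h$ is the $(M+1)$-th largest frequency. The protocol scans a wide sketch while the clients arrive in random order, and it needs no frequency model. On data with a flat tail, the improvement is polynomial in the number $n$ of clients. We also prove that, for $\epsilon=o(\log n)$, the new bound is optimal up to a factor $n^{o(1)}$ among all protocols with comparable memory and $n^{o(1)}$ rounds.

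## 1. Introduction

Counting how many clients hold each item is a basic task in data collection. When the items are sensitive, LDP [3] lets every client randomize its item before reporting it. When the domain is large, the server cannot afford one counter per item, so it hashes the reports into a sketch [2]. The estimates then contain both privacy noise and hash collisions.

Zhang, Lin and Yin [1] reduce the collisions with a two-phase protocol, LDPLCM. A learned model marks the high-frequent items, and only the set $D_{low}$ of remaining items enters a $k\times m$ sketch. Their main theorem bounds the variance of the averaged counters of an item $d\in D_{low}$ by

$$\frac{ne^{\epsilon/2}}{(e^{\epsilon/2}-1)^2}+\frac{n_{low}-f(d)}{m}+\frac1{km}\sum_{x\in D_{low}}f(x)^2, \tag{1}$$

where $f$ denotes frequency and $n_{low}$ clients hold low-frequent items. The first term is at least $V=4ne^\epsilon/(e^\epsilon-1)^2$. We write $M=km$ and call the last term $T$. Better randomizers reduce the first term to $V$, and median estimators remove the $M$ largest items from $T$ without a model. To our knowledge, all existing bounds in terms of $V$ and $T$ remain linear in $T$.

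Two obstacles stand in the way of a better result. The first is that a sketch with $M$ cells really does have collision error $T$, while a wider sketch does not fit in memory. The second concerns optimality. A server may design its randomizers and measure the same data many times, so a lower bound must handle collision noise that persists throughout the stream.

We overcome the first obstacle by exchanging clients for width. The sketch has $MB$ cells, but the server counts only $M$ of them at a time, using a random $1/B$ fraction of the clients. It retains only the largest finished counters. The privacy error grows to $BV$, the collision error falls to $T/B$, and the two meet at $\sqrt{VT}$.

We overcome the second obstacle by splitting the stream recursively. In each interval, only a few directions can be measured precisely, and the unknown tail hides a large item in those directions. In the other directions, a small memory retains little information.

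Write
$$\Phi=V+\sqrt{VT}+h^2 .$$
Our results are the following.

- For any frequency model, a scanned sketch with $O(M)$ words has mean squared error $O(\Phi\ln^2(2+T/\Phi))$ on low-frequent items with $f(d)\le V$ (Theorem 2). This is never more than a constant times (1), and it can be polynomially smaller.
- With no model and no knowledge of the data, $O(M\log^3n)$ bits give error $O(\Phi\log^6n)$, where $T$ now omits the $M$ largest items (Theorem 3).
- For $\epsilon=o(\log n)$, every protocol with $Mn^{o(1)}$ bits and $n^{o(1)}$ rounds has worst-case error at least $\Phi n^{-o(1)}$ (Theorem 4).

Our estimator is biased. Section 5.5 shows that an estimator that is unbiased for every item cannot avoid the term $T$.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 presents the protocol, Section 5 proves the lower bound, and Section 6 concludes.

## 2. Related Works

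Without a memory constraint, the accuracy of LDP frequency estimation is well understood. Optimized unary encoding, due to Wang et al. [4], has variance $V+f(d)$, and we use it as our randomizer. Pan optimizes the count-mean sketch [5] and establishes strict optimality results for the squared loss [6]. With a limited number of random hash functions, the analysis in [5] contains a collision term of the same form as in (1).

Bassily et al. [7] and Wu and Wirth [8] reach the optimal order of error with about $\sqrt n$ counters, which is enough to make collisions negligible. Cormode et al. [9] compare combinations of sketches and randomizers. Li et al. [10] track locally private heavy hitters in a bounded counter structure. We study the regime in which collisions dominate.

The Count Sketch [11] has an error governed by the tail of the frequency vector. Minton and Price [12] sharpen this bound, and Pagh and Thorup [13] extend it to sketches with Gaussian privacy noise. These bounds on the squared error are linear in $T$. Larsen et al. [14] give a variance bound of order $(n/M)^2$. Learned sketches were introduced by Hsu et al. [15].

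Several ingredients of our protocol are known. Aamand et al. [16] replace small Count Sketch estimates by zero. Braverman, Garg and Woodruff [17] examine different items in different parts of a random-order stream. We choose the width by Lepski's method [18], and the dummy reports come from [1]. Our contribution is the resulting tradeoff under LDP and the proof that it is optimal.

Memory lower bounds for finding a planted coordinate or structure appear in [19, 20, 21]. In those problems the algorithm does not design its observations. Our hard instance, a spike in a Gaussian tail, is familiar from sparse recovery [22]. We also use rejection sampling of local randomizers [3], a Fisher information bound of the type in [23], and a chain rule for the Hellinger distance that goes back to Jayram [24].

## 3. Preliminaries

There are $n$ clients, each holding an item of a finite domain $D$. The dataset is fixed, and $f(d)$ clients hold $d$. Put
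$$\nu=\frac{4e^\epsilon}{(e^\epsilon-1)^2},\qquad V=\nu n,\qquad g=\frac{2(e^\epsilon+1)}{e^\epsilon-1}.$$
Throughout we assume $e^\epsilon\le M\le n$, $n\ge16e^{2\epsilon}$ and $\nu\le n$. Since $\nu\ge4e^{-\epsilon}$ and $g^2=4(\nu+1)$, it follows that

$$1\le n/M\le V,\qquad B\le Bg\le4\sqrt{BV}\quad\text{for }1\le B\le2\sqrt n. \tag{2}$$

The letter $C$ denotes an absolute constant that may change between occurrences. For a random variable, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm.

### 3.1. Local Differential Privacy

**Definition 1.** A randomizer $Q$ is $\epsilon$-LDP if $Q(E\mid d)\le e^\epsilon Q(E\mid d')$ for all items $d,d'$ and all events $E$.

**Definition 2.** An $\epsilon$-LDP protocol with $R$ rounds and $S$ bits runs as follows.

1. A public random string $\omega$, which is not charged to memory, orders the clients and divides them into $R\le n$ consecutive rounds.
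2. The server has an $S$-bit state. At the start of a round, it uses $\omega$ and its state to assign an $\epsilon$-LDP randomizer to each client of that round. Different clients may receive different randomizers.
3. Each client reports once. The new state is any function of $\omega$, the time, the report, the current state and the state at the start of the round.
4. The answer $\hat f(d)$ to a query $d$ is a function of $\omega$, $d$ and the final state.

LDPLCM is a protocol with two rounds, whose state contains the sketch and the model.

### 3.2. Sketches

A Count Sketch table of width $w$ assigns to each item $d$ a cell $c(d)\in[w]$ and a sign $\chi(d)\in\{\pm1\}$. Cell $c$ holds the sum of $\chi(x)f(x)$ over the items $x$ assigned to it. We take the pairs $(c(d),\chi(d))$ to be uniform and $(p+1)$-wise independent, for an even $p=O(\log n)$ specified later.

### 3.3. Two inequalities

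Bernstein's inequality [26] has the following moment form. If $\xi_i$ are independent and centered, with $|\xi_i|\le b$ and total variance at most $v$, then for $p\ge2$,
$$\Big\|\sum_i\xi_i\Big\|_p\le C(\sqrt{pv}+pb). \tag{3}$$
For even $p$, $p$-wise independence suffices.

Let $\gamma$ be a Gaussian law with covariance at most $tI$. Talagrand's inequality [27] states that any law $\mu$ admits a coupling $X\sim\mu$, $Y\sim\gamma$ with
$$\mathbb E\|X-Y\|^2\le2t\,\mathrm{KL}(\mu\|\gamma). \tag{4}$$
In particular, the right side bounds the squared distance between the two means.

Now let $\xi\sim N(0,tI)$ with $t\ge1$, and let $s$ be an $S$-bit function of $\xi$. Conditioning on $s$ has relative entropy $\ln(1/\Pr[s])$, so (4) gives
$$\mathbb E\big\|\mathbb E[\xi\mid s]/t\big\|^2\le2S. \tag{5}$$

## 4. LDP Scanned Count Sketches (LDPSCS) for Frequency Estimation

### 4.1. The Framework of LDPSCS

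Fix a public set $D_{low}\subseteq D$. It may be supplied by a frequency model, as in the analysis of [1], or it may be all of $D$.

The protocol uses $J$ tables with independent hash functions. A table has an integer *scale* $B\le2\sqrt n$ and width $w=MB$. Its cells are divided into $B$ segments of $M$ cells each.

Each client independently receives a uniform arrival time in $(0,1]$ and a uniform table. The clients report in order of arrival. For a table of scale $B$, segment $b$ is *active* during the time interval $((b-1)/B,\,b/B]$. No randomizer depends on an earlier report, so the protocol has one round.

### 4.2. Client-side algorithm of LDPSCS

A client reports only on the active segment of its table.

**Algorithm 1 (client with item $d$).**

1. For each active cell $c$ and each sign $\chi$, draw an independent bit $y_{c,\chi}$.
2. This bit is $1$ with probability $1/2$ if $d\in D_{low}$ and $(c,\chi)=(c(d),\chi(d))$. Otherwise it is $1$ with probability $q=1/(e^\epsilon+1)$.
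3. Send the $2M$ bits.

**Theorem 1.** *Algorithm 1 satisfies $\epsilon$-LDP.*

*Proof.* Fix the time, the table and the hash functions, none of which depends on $d$. Compare the law of the report with that of $2M$ independent bits of mean $q$. For every $d$, the likelihood ratio takes values in $\{1/(2(1-q)),\,1,\,1/(2q)\}$. The largest of these values is $(1-q)/q=e^\epsilon$ times the smallest. ∎

### 4.3. Server-side algorithm of LDPSCS

The server treats each table separately.

**Algorithm 2 (server, for a table of scale $B$).**

1. While a segment is active, compute for each of its cells
$$Z_c=JBg\sum_{\text{reports }y}(y_{c,+}-y_{c,-}).$$
2. Among the finished cells, retain the $2M$ pairs $(c,Z_c)$ with the largest $|Z_c|$. Reuse the $M$ counters for the next segment.
3. On a query $d\in D_{low}$, return $\chi(d)Z_{c(d)}$ if the cell $c(d)$ was retained, and $0$ otherwise.

Storing the sums as integers, a table occupies $O(M\log n)$ bits. Let $\tau$ be the $(2M+1)$-th largest value of $|Z_c|$, or $0$ if $w\le2M$. The answer of the table differs from $\chi(d)Z_{c(d)}$ by at most $\tau$.

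Lemma 1 describes the privacy noise in one counter. Let $X_c$ and $n_c$ be the sums of $\chi(x)f(x)$ and of $f(x)$, respectively, over the items $x\in D_{low}$ with $c(x)=c$.

**Lemma 1.** *Given the hash functions, $Z_c-X_c$ is a sum of independent centered variables. Each is bounded by $2JBg$, and their total variance is at most $2JB(V+n_c)$.*

*Proof.* Let $x_i\in\{0,\pm1\}$ be the contribution of client $i$ to $X_c$. We have
$$g(1/2-q)=1,\qquad g^2q(1-q)=\nu,\qquad g^2/4=\nu+1.$$
Hence, if client $i$ reports on $c$, the variable $g(y_{c,+}-y_{c,-})$ has mean $x_i$ and second moment $2(\nu+|x_i|)$. The client reports on $c$ with probability $1/(JB)$, independently of the others. Its contribution to $Z_c$ therefore has mean $x_i$, second moment $2JB(\nu+|x_i|)$ and absolute value at most $JBg$. ∎

Lemma 2 bounds the loss from discarding cells, and the error of a cell that avoids the largest items.

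**Lemma 2.** *Let $p\ge2$ be even with $2^p\ge B$. Let $\mathcal H\subseteq D_{low}$ contain at most $M$ items. Suppose the frequencies in $D_{low}\setminus\mathcal H$ are at most $h$ and their squares sum to at most $F$. Put*
$$\Delta=p\big(J\sqrt{BV}+\sqrt{F/w}+h\big).$$

*(i) If $d\in D_{low}$ and $f(d)\le V$, then*
$$\big\|(\chi(d)Z_{c(d)}-f(d))\,\mathbb 1\{\text{no item of }\mathcal H\setminus\{d\}\text{ lies in }c(d)\}\big\|_p\le C\Delta .$$

*(ii) $\|\tau\|_p\le C\Delta$.*

*Proof.* (i) Condition on $\chi(d)$ and on $c=c(d)$. Let $X'$ and $n'$ be the parts of $X_c$ and $n_c$ that come from items outside $\mathcal H\cup\{d\}$. Put $\Delta_0=\sqrt{pF/w}+ph$. By (3) and (2),
$$\|X'\|_p\le C\Delta_0,\qquad \|n'\|_p\le n/w+C\Delta_0\le V+C\Delta_0 .$$
On the event in the statement, the error equals $\chi(d)(X'+Z_c-X_c)$, and $n_c\le V+n'$. Apply Lemma 1 and (3) conditionally on the hash functions. Restricted to this event, $Z_c-X_c$ has $p$-norm at most
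$$C\Big(\sqrt{pJB(V+\|n'\|_p)}+pJBg\Big).$$
Since $\sqrt{pJB\Delta_0}\le pJB+\Delta_0$, inequality (2) bounds this by $C\Delta$.

(ii) Call a cell *free* if it contains no item of $\mathcal H$. For a fixed cell $c$, the same calculation with no distinguished item gives $\|Z_c\mathbb 1\{c\text{ free}\}\|_p\le C\Delta$. At least $M$ of the $2M+1$ largest cells are free. Therefore
$$\mathbb E\tau^p\le\frac1M\sum_c\mathbb E\big[|Z_c|^p\mathbb 1\{c\text{ free}\}\big]\le B(C\Delta)^p .$$
Finally, $B^{1/p}\le2$. ∎

Theorem 2 combines the two lemmas in the setting of (1).

**Theorem 2.** *Let $T=\frac1M\sum_{x\in D_{low}}f(x)^2$, and let $h$ be the $(M+1)$-th largest frequency in $D_{low}$, or $0$ if there is none. Use one table of scale $B\le2\sqrt n$. Every $d\in D_{low}$ with $f(d)\le V$ satisfies*
$$\mathbb E(\hat f(d)-f(d))^2\le C\ln^2(2B)\Big(BV+\frac TB+h^2\Big).$$
*For a suitable $B$, the right side is at most $C\,\Phi\ln^2(2+T/\Phi)$, where $\Phi=V+\sqrt{VT}+h^2$.*

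*Proof.* By pairwise independence and Lemma 1,
$$\mathbb E(\chi(d)Z_{c(d)}-f(d))^2\le\frac{MT}{w}+2B\Big(V+f(d)+\frac nw\Big)\le\frac TB+6BV .$$
Let $p\ge2$ be the least even integer with $2^p\ge B$, and let $\mathcal H$ consist of the $M$ most frequent items of $D_{low}$. Lemma 2(ii) gives $\mathbb E\tau^2\le Cp^2(BV+T/B+h^2)$. This proves the first claim.

If $T\le V$, take $B=1$. Otherwise take $B=\lceil T/\max(\sqrt{VT},h^2)\rceil$. This scale is allowed, because $T\le n^2/M\le nV$. It satisfies $BV+T/B\le2\Phi$ and $B\le1+3T/\Phi$, which proves the second claim. ∎

Here $h^2\le T$, so $\Phi\ln^2(2+T/\Phi)\le C(\Phi+T)\le C(V+T)$. Thus the bound of Theorem 2 never exceeds a constant multiple of (1).

### 4.4. Estimation without a frequency model

We now take $D_{low}=D$ and remove the need to choose $B$. The scales are all powers of two in $[8,2\sqrt n]$. Each scale has $r$ tables, where $r$ is the least odd integer at least $12\ln n$. Thus $J=O(\log^2n)$. Let $p$ be the least even integer at least $4\ln n$. Let $\Lambda=2eC_*pJ$, where $C_*$ is the constant in Lemma 2.

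**Algorithm 3 (estimator for a query $d$).**

1. For each scale $B$, let $\hat f_B$ be the median of the answers of its $r$ tables, and let $a_B=\Lambda\sqrt{BV}$.
2. Start with $x=0$. For each $B$ in increasing order, replace $x$ by the nearest point of $[\hat f_B-a_B,\hat f_B+a_B]$.
3. Return the point of $[0,n]$ nearest to $x$.

**Theorem 3.** *Let $f_{(1)}\ge f_{(2)}\ge\cdots$ be the sorted frequencies, and put*
$$T=\frac1M\sum_{i>M}f_{(i)}^2,\qquad h=f_{(M+1)} .$$
*LDPSCS is an $\epsilon$-LDP protocol with one round and $O(M\log^3n)$ bits. For every dataset and every $d$ with $f(d)\le V$,*
$$\mathbb E(\hat f(d)-f(d))^2\le C\ln^6n\,\big(V+\sqrt{VT}+h^2\big).$$

*Proof.* Privacy follows from Theorem 1, and the memory bound follows from the size of $J$. Let $\mathcal H$ be the $M$ most frequent items, and put $b_B=\Lambda(\sqrt{T/B}+h)$.

By Markov's inequality, each variable in Lemma 2 exceeds $eC_*\Delta$ in absolute value with probability at most $e^{-p}\le n^{-4}$. If neither does, and $d$ shares its cell with no other item of $\mathcal H$, then the table has error at most $a_B+b_B$.

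Such a collision has probability at most $M/w\le1/8$, independently across tables. It occurs in at least half the tables of one scale with probability at most $2^r8^{-r/2}\le n^{-4}$. Hence, outside an event of probability $3Jn^{-4}$,
$$|\hat f_B-f(d)|\le a_B+b_B\quad\text{for all scales }B .$$

Assume this holds. After step $B$ of Algorithm 3, the error is at most $2a_B+b_B$. The interval of a later scale $B'$ contains a point $y$ within $b_{B'}\le b_B$ of $f(d)$. The new value of $x$ lies between its old value and $y$, so the error stays at most $2a_B+b_B$.

The final error is therefore at most $\min_B(2a_B+b_B)$. Since $\sqrt{T/V}\le\sqrt n$, some scale is within a factor two of $\max(8,\sqrt{T/V})$. The minimum is thus at most $C\Lambda(\sqrt V+(VT)^{1/4}+h)$. The exceptional event adds at most $3Jn^{-2}\le CV$ to the mean squared error. ∎

The condition $f(d)\le V$ always holds when $\epsilon\le\ln(3+2\sqrt2)$. For larger $\epsilon$ it excludes at most $e^\epsilon/4$ items. The proofs remain valid when $V$ is replaced by any larger number, so using $\max(V,n)\le e^\epsilon V$ covers all items.

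**Example 1.** Let $\epsilon=1$ and $M=n^{o(1)}$. Suppose the data consist of at most $M$ arbitrary items and $\Theta(n^{1/3})$ items of frequency $\Theta(n^{2/3})$. Then $V+T=n^{5/3-o(1)}$, even if the $M$ largest items are removed perfectly. Theorem 3 gives $n^{4/3+o(1)}$. In general the gain is polynomial when $V$ and $h^2$ are both polynomially smaller than $T$. There is no gain on steep tails, where $h^2$ is comparable to $T$.

## 5. Optimality of LDPSCS

### 5.1. Settings

We first study a Gaussian measurement problem, and then reduce LDP protocols to it. In this section $n$ is large, and $o(1)$ is uniform in all other parameters. The letters $k$ and $m$ no longer denote sketch dimensions.

Fix $\rho,\sigma,\kappa>0$ and positive integers $N$, $S$, $R\le n$ and $n'\le n^2$. Put
$$L=\lceil\sqrt{\ln n}\rceil,\qquad\beta=\lceil (n')^{1/L}\rceil,\qquad\alpha^2=\frac{\sigma^2}{160R^3\rho^2\ln n},\qquad\lambda_\ell=\frac{\kappa^2\beta^\ell}{\alpha^2}. \tag{6}$$
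Then $\beta\le2e^{2L}$ and $n'\le\beta^L\le2^Ln'$.

The unknown is a vector $\theta\in\mathbb R^N$. Under $P_0$ it has law $N(0,\sigma^2I)$. Under $P_j$, for $j\in[N]$, it has law $N(\rho e_j,\sigma^2I)$.

A *measurement algorithm* is a deterministic streaming algorithm with $S$ bits and $R$ rounds. In round $i$ it reads the coordinates of $A_i\theta+\xi_i$ one at a time. All noise coordinates are independent $N(0,L+1)$. The matrix $A_i$ has at most $n'$ rows, with entries in $[-\kappa,\kappa]$. Both $A_i$ and the update rules may depend on the states at the ends of earlier rounds. By adding ignored zero rows, we assume that each $A_i$ has $\beta^L$ rows.

We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is jointly convex and at most $2$, and $\mathrm{TV}\le H$. For a family of laws $K^x$, a law $\mu$ of $x$, and a matrix $m$ with columns $m_1,\dots,m_N$, define
$$\mathcal E(K,\mu,m)=\frac1N\sum_{j=1}^N\int H^2(K^{x+m_j},K^x)\,d\mu(x).$$

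### 5.2. One round of measurements

Lemma 3 is a known type of chain rule [24]. We include a short proof.

**Lemma 3.** *Let $P,Q$ be laws of a finite sequence of finite-valued variables. Let $P_i,Q_i$ be the conditional laws of the $i$-th variable given the past. Then $H^2(P,Q)\le10\sum_i\mathbb E_PH^2(P_i,Q_i)$.*

*Proof.* Work under $P$. Let $Y_i$ be the square root of the likelihood ratio of the first $i$ variables, with $Y_0=1$. Put $\eta_i=H^2(P_i,Q_i)/2$ and $\eta=\sum_i\mathbb E\eta_i$. Given the past, $Y_i$ has mean $Y_{i-1}(1-\eta_i)$, and $Y_i^2$ is a supermartingale.

Stop the process when it first exceeds $2$, and let $Y$ be its last value. Then $\mathbb EY\ge1-2\eta$ and $\mathbb EY^2\le1$, so $\mathbb E(Y-1)^2\le4\eta$. If $Y>2$, then $Y\le2(Y-1)^2$. Hence $\mathbb E[Y;Y\le2]\ge1-10\eta$. The final value of the unstopped process has at least this mean, and its mean equals $1-H^2(P,Q)/2$. ∎

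Lemma 4 shows that one family of shifts can be exchanged for another when the background hides their differences.

**Lemma 4.** *Let $\gamma=N(0,\Sigma)$ and $\mathrm{KL}(\mu\|\gamma)\le k$, and put $\mu^+=\mu*N(0,I)$. Let $K^x$ be the law of an $S$-bit function of $x+N(0,tI)$, where $t\ge1$. Suppose the columns of $v=m-m'$ satisfy*
$$v_j^\top(\Sigma+I)^{-1}v_j\le\frac1{40\ln n}.$$
*Then, for an absolute constant $C_1\ge1$,*
$$\mathcal E(K,\mu^+,m)\le C_1\Big(\mathcal E(K,\mu^+,m')+\frac{(k+S)\|v\|^2}{N}+n^{-5}\Big).$$

*Proof.* Let $\gamma^+=N(0,\Sigma+I)$ and $\phi=d\mu^+/d\gamma^+$. Define the vector $\psi(x)=(\sqrt{\phi(x)K^x(s)})_s$, omitting outputs $s$ of probability zero. The functions $\phi$ and $\psi$ are smooth.

*Step 1: the gradient of $\psi$.* Differentiating the Gaussian convolution shows that $\nabla\ln\phi(x)$ is a difference of two posterior means. They are the means of $X$ given $X+N(0,I)=x$, under the priors $\mu$ and $\gamma$.

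The second posterior is Gaussian with covariance at most $I$. By the chain rule for relative entropy, the relative entropy between the two posteriors has $\mu^+$-average at most $k$. So (4) gives $\int\|\nabla\ln\phi\|^2d\mu^+\le2k$.

Next, $\nabla\ln K^x(s)=\mathbb E[\xi\mid s]/t$, where $\xi$ is the noise added to $x$. By (5), $\sum_sK^x(s)\|\nabla\ln K^x(s)\|^2\le2S$. The cross term vanishes because $\sum_s\nabla K^x(s)=0$. Therefore
$$\int\sum_s\|\nabla\psi_s\|^2\,d\gamma^+\le\frac{k+S}2. \tag{7}$$

*Step 2: typical points.* Let $z_j(x)=v_j^\top(\Sigma+I)^{-1}x$ and $\Omega_j=\{|z_j|\le1\}$. Put $x'=x+v_j$, so that $x+m_j=x'+m_j'$. Since $\|\psi\|=\sqrt\phi$, we have $|\sqrt{\phi(x)}-\sqrt{\phi(x')}|\le\|\psi(x)-\psi(x')\|$. The triangle inequality then gives
$$\sqrt{\phi(x)}\,H(K^{x+m_j},K^x)\le\sqrt{\phi(x')}\,H(K^{x'+m'_j},K^{x'})+2\|\psi(x')-\psi(x)\| .$$
Also $\|\psi(x')-\psi(x)\|^2\le\int_0^1\|\partial_{v_j}\psi(x+uv_j)\|^2du$.

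For $x\in\Omega_j$ and $u\in[0,1]$, the density of $\gamma^+$ at $x$ is at most $e^2$ times its density at $x+uv_j$. Square the last display, integrate over $\Omega_j$ against $\gamma^+$, and change variables. This yields
$$\int_{\Omega_j}H^2(K^{x+m_j},K^x)\,d\mu^+\le2e^2\!\int H^2(K^{x+m'_j},K^x)\,d\mu^++8e^2\!\int\|\partial_{v_j}\psi\|^2d\gamma^+ .$$
By (7), the last integrals sum over $j$ to at most $\|v\|^2(k+S)/2$.

*Step 3: the remaining points.* Let $\Psi(x)^2=\sum_j(|z_j(x)|-\tfrac12)_+^2$. Then $x$ lies outside at most $4\Psi(x)^2$ of the sets $\Omega_j$.

Under $\gamma^+$, each $z_j$ is a centered Gaussian with variance at most $b=1/(40\ln n)$. Hence
$$\mathbb E(|z_j|-\tfrac12)_+^2\le\int_0^\infty4u\,e^{-(u+1/2)^2/(2b)}du\le4b\,e^{-1/(8b)}\le n^{-5}.$$
As a function of $(\Sigma+I)^{-1/2}x$, the function $\Psi$ is $\|v\|$-Lipschitz. Apply (4) in these coordinates, using $\mathrm{KL}(\mu^+\|\gamma^+)\le k$. We obtain $\int\Psi^2d\mu^+\le2Nn^{-5}+4k\|v\|^2$, so
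$$\sum_j\mu^+(\Omega_j^c)\le8Nn^{-5}+16k\|v\|^2 .$$
Since $H^2\le2$, this and Step 2 prove the lemma. ∎

Lemma 5 applies the two previous lemmas recursively to the intervals of one round.

**Lemma 5.** *Let $0\le\ell\le L$, and let $A$ be a $\beta^\ell\times N$ matrix with entries in $[-\kappa,\kappa]$. Assume the following.*

- *$\Sigma\succeq\sigma^2AA^\top$ and $\mathrm{KL}(\mu\|N(0,\Sigma))\le k$.*
- *$K^x$ is the law of the final state of a deterministic $S$-bit algorithm that starts in a fixed state and reads the coordinates of $x+N(0,(\ell+1)I)$ in order.*
- *$m=\rho A(I-W)$, where $\|m\|^2\le\rho^2\lambda_\ell$ and every column of $W$ has norm at most $\sqrt R\,\alpha$.*

*Then, with $C_0=100C_1$,*
$$\mathcal E(K,\mu,m)\le(C_0\beta)^\ell\Big(\frac{\rho^2\lambda_1(k+S)}N+n^{-5}\Big).$$

*Proof.* We use induction on $\ell$. If $\ell=0$, then $m$ has one row. Since $H^2(N(x+m_j,1),N(x,1))\le m_j^2/4$, we get $\mathcal E\le\rho^2\lambda_0/(4N)$, which suffices.

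Let $\ell\ge1$, and split the rows into $\beta$ consecutive blocks of equal length. For a block $b$, write $A^b$, $m^b$ and $\Sigma^b$ for the restrictions to that block.

Draw $x\sim\mu$ and run the algorithm without a shift. Let $s$ be its state just before block $b$. Let $\mu_{b,s}$ be the law of the $b$-th block of $x$ given $s$, and let $k_{b,s}=\mathrm{KL}(\mu_{b,s}\|N(0,\Sigma^b))$. Conditioning on $s$ increases the average relative entropy by a mutual information, so $\mathbb E_sk_{b,s}\le k+S$.

Let $K_{b,s}$ describe the run of block $b$ from state $s$. Lemma 3, applied for each $x$ and $j$ to the states at the block boundaries, gives
$$\mathcal E(K,\mu,m)\le10\sum_b\mathbb E_s\,\mathcal E(K_{b,s},\mu_{b,s},m^b). \tag{8}$$

Fix $b$ and $s$. Let $\tilde K$ describe the same run as $K_{b,s}$, but with noise variance $\ell$. We move the remaining unit of noise into $x$. By convexity,
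$$\mathcal E(K_{b,s},\mu_{b,s},m^b)\le\mathcal E(\tilde K,\mu_{b,s}^+,m^b).$$

Let $\Pi$ project onto the eigenvectors of $(A^b)^\top A^b$ with eigenvalues above $\lambda_{\ell-1}$. Put $m'=\rho A^b(I-\Pi)$. Then
$$\|m'\|^2\le\rho^2\lambda_{\ell-1},\qquad\|\Pi e_j\|^2\le\|A^be_j\|^2/\lambda_{\ell-1}\le\alpha^2 .$$
So the induction hypothesis applies to $\mathcal E(\tilde K,\mu_{b,s}^+,m')$, with covariance $\Sigma^b+I$ and relative entropy at most $k_{b,s}$.

The difference $v=m^b-m'=\rho A^b(\Pi-W)$ satisfies $\|v\|^2\le4\rho^2\lambda_\ell$. Since $(A^b)^\top(\Sigma^b+I)^{-1}A^b\preceq\sigma^{-2}I$, it also satisfies
$$v_j^\top(\Sigma^b+I)^{-1}v_j\le\frac{4R\rho^2\alpha^2}{\sigma^2}\le\frac1{40\ln n}.$$
Lemma 4, the induction hypothesis and the identity $\lambda_\ell=\beta^{\ell-1}\lambda_1$ now give
$$\mathcal E(K_{b,s},\mu_{b,s},m^b)\le5C_1(C_0\beta)^{\ell-1}\Big(\frac{\rho^2\lambda_1(k_{b,s}+S)}N+n^{-5}\Big).$$
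Substitute this into (8) and use $\mathbb E_s(k_{b,s}+S)\le2(k+S)$. ∎

### 5.3. Several rounds of measurements

Lemma 6 joins the rounds and bounds the information about the spike in the final state.

**Lemma 6.** *For a measurement algorithm, let $\mathrm{TV}_j$ be the total variation distance between the laws of its final state under $P_0$ and $P_j$. Then*
$$\Big(\frac1N\sum_j\mathrm{TV}_j\Big)^2\le o(1)+\big(Re^{\sqrt{\ln n}}\big)^C\,\frac{S\rho^2}{N\sigma^2}\,\big(1+n'\kappa^2\rho^2\big).$$

*Proof.* Let $\pi_i$ list the states at the ends of rounds $1,\dots,i$. Define
$$G_i=\frac1{\lambda_L}\sum_{i'\le i}A_{i'}^\top A_{i'},\qquad U_i=(I+G_i)^{-1},\qquad U_0=I .$$
The matrices $G_i$ and $U_i$ are functions of $\pi_{i-1}$. They satisfy
$$(G_i)_{jj}\le R\alpha^2,\qquad(I-U_i)^2\preceq I-U_i\preceq G_i,\qquad\|U_iG_iU_i\|\le\tfrac14. \tag{9}$$

We compare $(\pi_i,\theta)$ under $P_j$ with $(\pi_i,\theta+\rho U_ie_j)$ under $P_0$. Let $\delta_i$ be their total variation distance, averaged over $j$. Then $\delta_0=0$, and $\delta_R$ bounds the average in the lemma.

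To pass from $i-1$ to $i$, first replace $U_{i-1}$ by $U_i$ in the second pair, at an average cost $b_i$. Next run round $i$ in both pairs, using the second component as the unknown vector. This does not increase the distance. Finally, in the second pair, replace the run on $\theta+\rho U_ie_j$ by a run on $\theta$, at an average cost $c_i$. Thus $\delta_i\le\delta_{i-1}+b_i+c_i$.

*The cost $c_i$.* Condition on $\pi_{i-1}$ under $P_0$. The conditional law of $A_i\theta$ has relative entropy at most $(R-1)S$, on average, with respect to $N(0,\sigma^2A_iA_i^\top)$. By (9), Lemma 5 applies with $\ell=L$ and $W=I-U_i$. Hence
$$c_i^2\le C_0^L\beta\,\frac{RS\rho^2\lambda_L}N+(C_0\beta)^Ln^{-5}.$$

*The cost $b_i$.* Put $E=U_{i-1}-U_i$, and let $\varphi(\pi_{i-1},\theta)$ be the joint density under $P_0$. Translation by a vector $u$ changes a function in $L^2$ by at most the $L^2$ norm of its derivative along $u$. Apply this to $\sqrt\varphi$, for each value of $\pi_{i-1}$, with $u=\rho Ee_j$. Averaging over $j$ gives
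$$b_i^2\le\frac{\rho^2}{4N}\,\mathbb E\|E\,\nabla_\theta\ln\varphi\|^2 .$$
Let $A$ and $\xi$ stack the matrices and the noise of rounds $1,\dots,i-1$. For a fixed value of $\pi_{i-1}$ the matrix $A$ is fixed, and
$$\nabla_\theta\ln\varphi=-\frac\theta{\sigma^2}+\frac{A^\top\mathbb E[\xi\mid\pi_{i-1},\theta]}{L+1}.$$

We have $0\preceq E\preceq I-U_i$, so (9) gives $\|E\|\le1$ and $\operatorname{tr}E^2\le NR\alpha^2$. Applying (4) conditionally on $\pi_{i-1}$ yields
$$\mathbb E\|E\theta\|^2\le2\sigma^2NR\alpha^2+4\sigma^2RS .$$
Also by (9), $\|AE\|\le\|AU_{i-1}\|+\|AU_i\|\le\sqrt{\lambda_L}$. Given $\theta$, the list $\pi_{i-1}$ is a function of $\xi$ with at most $RS$ bits, so (5) bounds the conditional mean of $\xi$. Altogether,
$$b_i^2\le\frac{R\rho^2\alpha^2}{\sigma^2}+\frac{2RS\rho^2}{N\sigma^2}+\frac{RS\rho^2\lambda_L}N .$$

Now $\delta_R^2\le2R^2\max_i(b_i^2+c_i^2)$. By (6), both $R^3\rho^2\alpha^2/\sigma^2$ and $R^2(C_0\beta)^Ln^{-5}$ are $o(1)$. Moreover,
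$$\lambda_L\le160R^3\,2^L\ln n\cdot\frac{n'\kappa^2\rho^2}{\sigma^2}.$$
These estimates prove the lemma. ∎

### 5.4. The lower bound for LDP protocols

Let $\mathcal C(F,h)$ be the class of datasets in which, after one item is removed, all frequencies are at most $h$ and their squares sum to at most $F$. Theorem 3 applies to this class with $T=F/M$.

We consider the range $\max(n,Mh^2)\le F\le nh$. Every tail with frequencies at most $h$ has squared sum at most $nh$. The condition $Mh^2\le F$ is also natural, because removing $M$ further items leaves frequencies at most $\sqrt{F/M}$.

**Theorem 4.** *Let $n$ be sufficiently large, $|D|>n$, $S\ge M$ and $\max(n,Mh^2)\le F\le nh$. Put*
$$T=\frac FM,\qquad\Gamma=R\cdot\frac SM\cdot e^{\epsilon+\sqrt{\ln n}} .$$
*For every $\epsilon$-LDP protocol with $R$ rounds and $S$ bits, there are a dataset in $\mathcal C(F,h)$ and an item $d$ such that*
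$$\mathbb E(\hat f(d)-f(d))^2\ge\Gamma^{-C}\big(V+\sqrt{VT}+h^2\big).$$

*Proof.* We treat the three terms separately. The first two arguments are standard.

*(1) The term $V$.* Let $\rho=1/(4\sqrt n(e^\epsilon-1))$. The standing assumptions give $1/n\le\rho\le1/8$. In one experiment, client $i$ holds item $i$. In the other, each item is independently replaced by item $0$ with probability $\rho$. All resulting datasets lie in $\mathcal C(F,h)$.

Given the past, the two laws of one report have $\chi^2$-divergence at most $\rho^2(e^\epsilon-1)^2$. The transcripts therefore have relative entropy at most $1/16$, and total variation distance below $1/5$. In the second experiment, $f(0)\ge\lfloor\rho n\rfloor\ge\rho n/2$ with probability at least $1/2$.

Compare $\hat f(0)$ with $\rho n/4$. In one of the two experiments, the error is at least $\rho n/4$ with probability at least $3/20$. Since $(\rho n)^2=e^{-\epsilon}V/64$, this gives the first term.

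*(2) The term $h^2$.* Let $u=\lfloor hM/(8S)\rfloor$. If $u=0$, then $h^2\le64(S/M)^2V$, and part (1) suffices.

Otherwise, give each of $8S$ items frequency $0$ or $u$ according to independent fair bits. Give all remaining clients one further item. This is possible because $8Su\le hM\le n$, and the dataset lies in $\mathcal C(F,h)$.

Given $\omega$, the final state has at most $1/8$ bit of information about one of these bits. By Fano's inequality, every guess of that bit fails with probability at least $1/4$. The mean squared error for its item is thus at least $u^2/16$, and $u\ge hM/(16S)$.

*(3) The term $\sqrt{VT}$.* Let $a$ be a large absolute constant. By parts (1) and (2), we may assume $\sqrt{VT}\ge\Gamma^{2a}(V+h^2)$. Define $\rho$, $N$ and $\sigma$ by
$$(\rho n)^2=\Gamma^{-a}\sqrt{VT},\qquad N=\Big\lceil\frac{3n^2}F\Big\rceil,\qquad\sigma=\frac1{16N\sqrt{\ln n}} .$$
Since $\Gamma^{4a}V\le T\le F\le n^2$, we have
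$$(\rho n)^2\ge\Gamma^a(V+h^2),\qquad\rho\le\tfrac14,\qquad N\le\frac{4n^2}F,\qquad\frac nN\ge4\ln n .$$

*The datasets.* Draw $\theta$ from $P_0$ or $P_j$, and let $\bar\theta$ be the mean of its coordinates. With probability $1-o(1)$, every coordinate of $\theta$ is within $1/(4N)$ of its expectation. In that case
$$p_\theta(x)=\frac1N+\theta_x-\bar\theta$$
is a probability vector on $[N]$, and we draw the clients' items independently from it. Otherwise we use any dataset.

Every item other than the spike has probability at most $3/(2N)$. The spike has probability at least $\rho$. By Chernoff bounds, the following hold with probability $1-o(1)$:

- all items other than the spike have frequency at most $3n/N\le F/n\le h$, so the dataset lies in $\mathcal C(F,h)$;
- $f(j)\le h\le\rho n/8$ under $P_0$, and $f(j)\ge\rho n/2$ under $P_j$.

*The simulation.* Consider a client with randomizer $Q$. Define
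$$\bar Q=\frac1N\sum_{x\in[N]}Q(\cdot\mid x),\qquad a_y(x)=\frac{dQ(\cdot\mid x)}{d\bar Q}(y)-1 .$$
For almost every $y$ we have $|a_y(x)|\le e^\epsilon-1$ and $\sum_xa_y(x)=0$. The report has density $1+\langle a_y,\theta\rangle\in[e^{-\epsilon},e^\epsilon]$ with respect to $\bar Q$.

We can therefore sample the report by drawing $y\sim\bar Q$ and accepting it with probability
$$r_y=\frac{1+\langle a_y,\theta\rangle}{2e^\epsilon}\in\Big[\frac{e^{-2\epsilon}}2,\frac12\Big].$$
A trial succeeds with probability $e^{-\epsilon}/2$. We make $\lceil6e^\epsilon\ln n\rceil$ trials per client and pass the first accepted $y$ to the server. One extra bit records that this has happened. With probability $1-o(1)$, every client has an accepted trial.

We implement a trial by one measurement, with row $4e^\epsilon\sqrt{(L+1)\ln n}\;a_y$. An affine function of the result equals $r_y+\eta G$, where $G$ is standard normal and $\eta=e^{-2\epsilon}/(8\sqrt{\ln n})$. We accept with this probability, clipped to $[0,1]$. Clipping requires $|G|\ge4\sqrt{\ln n}$, so the acceptance probability differs from $r_y$ by at most $n^{-8}$.

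There are $n'=n\lceil6e^\epsilon\ln n\rceil\le n^2$ trials. The simulation thus reproduces the joint law of $\omega$ and the final state up to total variation $o(1)$.

Draw in advance $\omega$, the acceptance coins, and the candidates $y$ for every client and every possible state at the start of its round. Once these are fixed, the simulation is a measurement algorithm with $R$ rounds and $S+1$ bits. Its entries are bounded by $\kappa=4e^\epsilon(e^\epsilon-1)\sqrt{(L+1)\ln n}$, and $n'\kappa^2\le\Gamma^Cn^2/V$.

*The conclusion.* The last term in Lemma 6 is at most
$$\Gamma^CSN\rho^2\Big(1+\frac{(\rho n)^2}V\Big)\le8\Gamma^C\,\frac SM\cdot\frac{(\rho n)^4}{VT}\le8\Gamma^{C+1-2a},$$
where $C$ does not depend on $a$. For large $a$ this is $o(1)$.

Averaging over the advance choices, we find an item $j$ for which the laws of $\hat f(j)$ under $P_0$ and $P_j$ differ by $o(1)$. Compare $\hat f(j)$ with $\rho n/4$. In one of the two experiments, with probability at least $1/3$, the dataset lies in $\mathcal C(F,h)$ and the error is at least $\rho n/8$. Some dataset in the class therefore has mean squared error at least $\Gamma^{-a}\sqrt{VT}/192$. ∎

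Suppose $\epsilon=o(\log n)$, $R=n^{o(1)}$ and $CM\log^3n\le S\le Mn^{o(1)}$. Theorem 4, together with Theorem 3 and the remark after it, shows that the optimal worst-case mean squared error on $\mathcal C(F,h)$ is
$$n^{\pm o(1)}\big(V+\sqrt{VT}+h^2\big).$$
In particular, a second phase with a learned model cannot improve this rate by a polynomial factor.

### 5.5. The role of bias

Unbiased compression is known to require a large variance [25]. We record the short argument for our setting.

Let $n=Nu$ with $N\ge4S$, and take $N$ pairs of items. Pair $i$ has frequencies $(u,0)$ or $(0,u)$ according to an independent uniform sign $z_i$. The squared frequencies sum to $F=Nu^2$.

Suppose an $S$-bit protocol is unbiased for every item on all these datasets. Let $\hat z_i$ be the difference of its two estimates for pair $i$, divided by $u$. Let $\bar z_i$ be the conditional mean of $z_i$ given $\omega$ and the final state. Pinsker's inequality gives $\sum_i\mathbb E\bar z_i^2\le2S$, while unbiasedness gives $\mathbb E\hat z_i\bar z_i=1$.

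By the Cauchy–Schwarz inequality, some $i$ has $\mathbb E\hat z_i^2\ge N/(2S)$. On some dataset, one of the two estimates then has variance at least
$$\frac{u^2}4\Big(\frac N{2S}-1\Big)\ge\frac F{16S}.$$
So a collision term linear in $F$ can be avoided only by allowing bias.

## 6. Conclusion

The collision term of the learned sketch is not inherent in LDP frequency estimation with bounded memory. When clients arrive in random order, scanning a wider sketch replaces $T$ by $\sqrt{VT}+h^2$, with one round and no model. For $\epsilon=o(\log n)$, this rate is optimal up to a factor $n^{o(1)}$ among protocols with $n^{o(1)}$ rounds.

Our results are asymptotic, and we have not optimized the constants or run experiments. It remains open to reduce the gap between the bounds to a polylogarithmic factor. It is also open whether a server that adapts its randomizer after every report can do better.
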